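# Location-private Cell-free Hybrid Massive MIMO: Modulo Folding and the Degrees-of-Freedom Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a cell-free uplink in which $K$ users reach a central processing unit (CPU) through $M$ access points (APs), each with $N<K$ radio frequency (RF) chains. The CPU must decode every message, but its entire view must not reveal where the users are. For one fronthaul round, we determine the degrees-of-freedom (DoF) region, up to a factor that tends to one as the near-far ratio grows. The sum DoF is

$$\frac{KMN}{K+(M-1)N}.$$

It is achieved with zero leakage and no secret keys: users send QAM symbols, and APs reduce their samples modulo a lattice. The converse covers all codebooks and AP processing rules, and any fixed privacy budget per coherence block. A Gaussian payload, in contrast, yields vanishing DoF. When $K=MN$, we show that $r$ rounds with feedback achieve $Kr/(r+1)$ DoF, which in the same limit is optimal to within $N/(r+1)$. A variant that needs no channel knowledge lets each AP use the whole payload as pilots.

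## I. Introduction

A cell-free network obtains its multiplexing gain by combining the signals of many APs at one CPU. These signals also expose the path loss from each user to each AP, and therefore the user's position.

Xu, Wang, Zhu and You [1] posed the problem of estimating channels and detecting data without giving this information to the CPU. They used matrix completion under joint differential privacy (DP) [2], for which sharper algorithms have since appeared [3]. That guarantee compares inputs that differ at one AP. A user who moves, however, changes the channels of all APs. Moreover, the CPU eventually knows the payload and can correlate it with everything it has received. The underlying question thus remained: how much data can be delivered to a CPU that learns nothing about the locations?

Other work on location privacy distorts the transmitted signal to degrade an eavesdropper's position estimate [4]. State masking [5] and state obfuscation [6], [7] give capacity results for a single link whose receiver sees the raw output. We know of no such result for a network in which separate relays must hide the channel gains from their common decoder.

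Our tools have several sources. Modulo reduction is used in compute-and-forward [8], [9], secrecy coding [10] and MIMO receivers [11]. The near-uniformity of a folded Gaussian is the smoothing principle of [12], and our folded samples have the form of learning-with-errors samples [13]. The multi-round scheme uses real interference alignment [14], [15]. The converse adapts to entropy Guth's multiscale proof [17] of the multilinear Kakeya inequality [16].

The contributions are as follows.

- We characterize the one-round DoF region under location privacy (Theorem 2). Privacy is nearly free when $MN\gg K$, and it costs about half of the DoF when $K=MN$ and $M$ is large.
- We bound what $r$ rounds can achieve, nearly tightly when $K=MN$ (Theorem 3).
- We show that the Gaussian payload model of [1] is incompatible with location-private multiplexing (Corollary 1).
- We give a location-private channel estimator that, with high probability, equals the estimator that knows the payload (Theorem 4).

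Section II gives the model, Section III the algorithms and Section IV their analysis. Section V evaluates the formulas, and Section VI concludes.

*Notations:* $[\cdot]_a$ reduces real and imaginary parts modulo $a$ into $[-a/2,a/2)$. $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_\infty$ is the largest modulus of an entry. We write $\mathcal K=\{1,\dots,K\}$ and $d(\mathcal S)=\sum_{k\in\mathcal S}d_k$. A set of users as an index selects their columns or entries. $H$ and $h$ denote entropy and differential entropy in nats, and $h_2$ is the binary entropy function in bits.

## II. System Descriptions and Background

### A. Signal Model

Transmission spans $n$ coherence blocks of $\tau$ slots, with $\tau$ fixed. Each AP has $N_a$ antennas. In each block, the channel of AP $m$ is $\mathbf G_m\mathrm{Diag}(\sqrt{\beta_{1,m}},\dots,\sqrt{\beta_{K,m}})$. The $N_a\times K$ matrices $\mathbf G_m$ have i.i.d. $\mathcal{CN}(0,1)$ entries and are independent across APs and blocks.

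Switches connect $N$ antennas to the RF chains, following a public pattern that the designer fixes in advance. With $\mathbf H_m[t]$ denoting the selected rows,

$$\mathbf y_m[t]=\mathbf H_m[t]\mathbf x[t]+\mathbf z_m[t],\tag{1}$$

where the noises $\mathbf z_m[t]\sim\mathcal{CN}(0,\mathbf I_N)$ are independent and $\sum_t|x_k[t]|^2\le n\tau P$. We assume $K>N$, since otherwise one AP can separate all users. Capitals without $[t]$ collect all slots, and dropping $m$ collects all APs.

The admissible user positions determine a set $\mathcal B\subseteq[1,\bar\beta]^{K\times M}$ of large-scale fading arrays. We say that $\mathcal B$ has *near-far ratio* $\kappa$ if, for each AP $m$ and each set $\mathcal A$ of $N$ users, some $\beta^{m,\mathcal A}\in\mathcal B$ satisfies

$$\min_{k\in\mathcal A}\beta^{m,\mathcal A}_{k,m}\ge\kappa\max_{k\notin\mathcal A}\beta^{m,\mathcal A}_{k,m}.\tag{2}$$

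That is, any $N$ users may be much closer to a given AP than the others are. The full box $[1,\bar\beta]^{K\times M}$ has $\kappa=\bar\beta$.

### B. Protocols and Location Privacy

The messages $W=(W_1,\dots,W_K)$ are independent, with $W_k$ uniform on $\mathcal W_k$. Except in Algorithm 1, each AP knows its own channel and large-scale coefficients. Write $R_m=(\mathbf H_m,\mathbf Y_m)$. An *$r$-round scheme* has the following form.

1. Optionally, each AP publishes a randomized function of $\mathbf H_m$. These reports form $T_0$, which is fed back to the users.
2. User $k$ transmits a codeword determined by $(W_k,T_0)$.
3. In round $i=1,\dots,r$, AP $m$ sends a randomized function $T_{i,m}$ of $(R_m,T^{i-1})$. Here $T_i=(T_{i,m})_m$ and $T^i=(T_0,\dots,T_i)$.
4. The CPU decodes $W$ from $T=T^r$.

Fronthaul capacity is unlimited. The APs know the codebooks and randomize independently. Their rules may depend on $\beta$, while the encoders and the decoder may not.

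*Definition 1:* A scheme is $(\epsilon,\delta)$-*location private* if, for all $\beta,\beta'\in\mathcal B$, all $w$ and all events $\mathcal E$,

$$\mathbb P_\beta[T\in\mathcal E\mid W=w]\le e^\epsilon\,\mathbb P_{\beta'}[T\in\mathcal E\mid W=w]+\delta.\tag{3}$$

It is *perfectly private* if $\epsilon=\delta=0$.

This is a distributional notion in the sense of [18]. It protects all locations at once against a CPU that knows the payload.

*Definition 2:* A vector $\mathbf d$ belongs to $\mathcal D_r(\bar\epsilon)$ if, along a sequence $P\to\infty$ with arbitrary $n=n(P)$, there are $(n\bar\epsilon,\delta)$-location private $r$-round schemes for which $\delta\to0$, the error probability tends to zero uniformly on $\mathcal B$, and $\ln|\mathcal W_k|/(n\tau\ln P)\to d_k$ for all $k$.

A diagonal argument shows that this set is closed.

### C. Background

*Lemma 1 (Smoothing, cf. [12]):* Let $\mathbf g\in\mathbb C^J$ be circular Gaussian with covariance at least $v\mathbf I$, and suppose that

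$$\omega(\lambda,v):=2\sum_{j\ge1}e^{-\pi^2vj^2/\lambda^2}<1.\tag{4}$$

Then the density of $[\mathbf g]_\lambda$ relative to the uniform law lies between $(1-\omega)^{2J}$ and $(1+\omega)^{2J}$.

*Proof:* Write $\mathbf g$ as a $\mathcal{CN}(0,v\mathbf I)$ vector plus an independent vector, and condition on the latter. By Poisson summation, each folded real coordinate has relative density $1+2\sum_{j\ge1} e^{-\pi^2vj^2/\lambda^2}\cos(2\pi j(u-u_0)/\lambda)$ for some $u_0$. ∎

*Lemma 2 (special case of Kleinbock–Margulis [19]):* Let $f_1=1,f_2,\dots,f_\mu$ be distinct monomials in real variables. At almost every point there is $c>0$ such that $|\sum_ja_jf_j|\ge c\|\mathbf a\|_\infty^{-\mu}$ for all nonzero $\mathbf a\in\mathbb Z^\mu$.

We also use three standard facts.

- By Shearer's inequality [20], the joint conditional entropy of $s\ge N$ variables is at most $s/N$ times the average over their $N$-element subsets.
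- If $\mathbf G$ is $N\times N$ with i.i.d. $\mathcal{CN}(0,1)$ entries, then $N\sigma_{\min}^2(\mathbf G)$ is unit exponential [21]. Hence $\mathbb E\|\mathbf G^{-1}\|=\sqrt{\pi N}$.
- The variational inequality $\mathbb E_{\mathbb Q}f\le D(\mathbb Q\|\mathbb P)+\ln\mathbb E_{\mathbb P}e^f$ holds.

## III. Location-private Detection and Channel Estimation

The starting point is that, for $\mathbf x\in\Delta\mathbb Z[\mathrm i]^K$,

$$[\mathbf H\mathbf x+\mathbf z]_{\lambda\Delta}=\big[[\mathbf H]_\lambda\mathbf x+\mathbf z\big]_{\lambda\Delta}.\tag{5}$$

A folded sample depends on the channel only through $[\mathbf H]_\lambda$. By Lemma 1, this matrix is nearly uniform for every $\beta$ when $\lambda$ is small.

### A. Blind Folding

The first algorithm uses one block with $\tau_{\rm d}$ data slots. It needs no channel knowledge and allows any switching pattern in those slots.

**Algorithm 1.** The parameters are $\lambda,\Delta,\rho>0$ and a finite constellation $\mathcal Q\subset\mathbb Z[\mathrm i]$ such that $\Delta\mathcal Q$ has peak power at most $P$.

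1. During $K\lceil N_a/N\rceil$ slots, the users send the pilot $\sqrt P$ in turn while the switches visit every antenna. AP $m$ obtains a copy $\widehat{\mathbf H}_m$ of its channel with i.i.d. $\mathcal{CN}(0,1/P)$ errors.
2. The users send symbols from $\Delta\mathcal Q$. AP $m$ forwards $[\widehat{\mathbf H}_m]_\lambda$ and all $[\mathbf y_m[t]]_{\lambda\Delta}$.
3. For each data slot, the CPU seeks the unique $\mathbf x\in\Delta\mathcal Q^K$ with $\|[\mathbf y_m[t]-\widehat{\mathbf H}_m[t]\mathbf x]_{\lambda\Delta}\|_\infty\le\rho$ for all $m$. It can evaluate this test by (5).
4. The CPU broadcasts the detected symbols. Each AP estimates its channel by least squares from all its unfolded samples.

### B. Anchored Folding

An AP that knows its channel can invert it for a set $\mathcal A$ of $N$ users, called anchors. Only the remaining users need to send symbols in $\Delta\mathbb Z[\mathrm i]$. Fix $\gamma\in(0,1)$, and choose $\lambda$ so small that $\omega=\omega(\lambda,\gamma^2/(4\bar\beta))<1$ and $(1-\omega)^{2N(K-N)}\ge1-\gamma$.

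**Algorithm 2.** The switches stay fixed. In each block, each AP proceeds as follows, where $\mathbf H$ is its $N\times K$ channel and $\mathbf G$ is the small-scale part of $\mathbf H$.

1. Send an erasure unless all singular values of $\mathbf G_{\mathcal A}$ lie in $[\gamma,1/\gamma]$.
2. Draw $\mathbf A=\mathbf I+\boldsymbol\Xi$, where the entries of $\boldsymbol\Xi$ are i.i.d. uniform on the disc of radius $1/(2N)$. Set $\mathbf C=\mathbf A\mathbf H_{\mathcal A}^{-1}$ and $\mathbf F=[\mathbf C\mathbf H_{\mathcal A^c}]_\lambda$.
3. Let $\varrho$ be the density of $\mathbf F$ given $\mathbf C$, relative to the uniform law. Continue with probability $(1-\gamma)/\varrho(\mathbf F)$, and otherwise send an erasure.
4. Send $\mathbf A$, $\mathbf F$ and all $[\mathbf C\mathbf y[t]+\mathbf z'[t]]_{\lambda\Delta}$, with fresh $\mathbf z'[t]\sim\mathcal{CN}(0,4\gamma^{-2}\mathbf I-\mathbf C\mathbf C^{\rm H})$.

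### C. Iterative Peeling

Activate $K'=\min(K,MN)$ users and $K'$ RF chains with fixed switches, for one block. Write their square channel matrix as $\mathbf H=\mathbf F+\lambda\mathbf J$, where $\lambda\le1$ and $\mathbf F=[\mathbf H]_\lambda$. Then $\mathbf J$ has entries in $\mathbb Z[\mathrm i]$.

Let $\xi\in\mathbb R^\nu$, with $\nu=2K'^2$, list the real and imaginary parts of $\mathbf F$. Let $\mathsf F$ be the same matrix with $\xi$ regarded as indeterminates.

**Algorithm 3.** The parameters are positive integers $D$ and $Q$.

1. The APs publish $T_0=\mathbf F$.
2. The data in a slot are $r$ vectors $\mathbf u_0,\dots,\mathbf u_{r-1}$ of polynomials, whose $k$-th entries belong to user $k$. Each polynomial has degree less than $D$ in each variable. Its coefficients have real and imaginary parts in $\{-Q,\dots,Q\}$.
3. The users send $\mathbf x=a\sum_{j<r}\lambda^j\mathbf u_j(\xi)$ with $a=\sqrt P/(2rD^\nu Q)$. Setting $\mathbf u_{-1}=\mathbf u_r=0$, we have
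$$\mathbf H\mathbf x=a\sum_{j=0}^r\lambda^j\mathbf p_j(\xi),\qquad\mathbf p_j=\mathsf F\mathbf u_j+\mathbf J\mathbf u_{j-1}.\tag{6}$$
4. Each AP finds its entries of the polynomials $\mathbf p_j$ by nearest-point decoding of each sample.
5. In round $j+1$, it sends its entries of $\mathbf p_j-\mathbf J\mathbf u_{j-1}=\mathsf F\mathbf u_j$. Since $\det\mathsf F$ is a nonzero polynomial, these determine $\mathbf u_j$ for use in the next round.

### D. Computational Complexity and Communication Overhead

In Algorithms 1 and 2, an AP sends $N$ numbers per slot and at most $KN_a$ further numbers per block. The algorithms of [1] send $\tau\times\tau$ matrices. Our analysis uses exhaustive search for detection, and we make no claim of efficient decoding.

## IV. Privacy and Multiplexing Tradeoff Analysis

### A. Privacy Analysis

**Theorem 1.** For $0<\epsilon\le1$, Algorithm 1 with $\lambda=\pi/\sqrt{\ln(10KMN_a/\epsilon)}$ is $(\epsilon,0)$-location private, for every payload size, power and $\bar\beta$. Algorithm 2 is perfectly private over any number of blocks.

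*Proof:* By (5), the transcript of Algorithm 1 is a function of the payload, the noises and the $KMN_a$ folded channel entries. Put $a=e^{-\pi^2/\lambda^2}\le0.1$. Then $\omega=\omega(\lambda,1)\le2a/(1-a)<0.223$. By Lemma 1, the log-likelihood ratio is at most

$$2KMN_a\ln\frac{1+\omega}{1-\omega}\le2KMN_a\frac{2\omega}{1-\omega^2}\le10KMN_a\,a=\epsilon.$$

In Algorithm 2, the probability of passing step 1 does not depend on $\beta$. The singular values of $\mathbf A$ lie in $[1/2,3/2]$, so those of $\mathbf C$ then lie in $[\gamma/(2\sqrt{\bar\beta}),2/\gamma]$. Thus the covariance in step 4 is valid.

Given $(\mathbf A,\mathbf H_{\mathcal A})$, the columns of $\mathbf C\mathbf H_{\mathcal A^c}$ are independent Gaussians with covariance at least $\gamma^2\mathbf I/(4\bar\beta)$. Lemma 1 gives $\varrho\ge1-\gamma$. Hence step 3 accepts with conditional probability exactly $1-\gamma$, and the accepted $\mathbf F$ is uniform and independent of $\mathbf A$.

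By (5), the forwarded samples equal

$$[\mathbf A\mathbf x_{\mathcal A}[t]+\mathbf F\mathbf x_{\mathcal A^c}[t]+\tilde{\mathbf z}[t]]_{\lambda\Delta},\tag{7}$$

where the $\tilde{\mathbf z}[t]$ are i.i.d. $\mathcal{CN}(0,4\gamma^{-2}\mathbf I)$ and independent of $(\mathbf A,\mathbf F)$. None of these laws involves $\beta$. Given $W$, the outputs are independent across APs and blocks. ∎

### B. The Degrees-of-Freedom Region

Define the polytope

$$\mathcal D=\Big\{\mathbf d\in[0,1]^K:\ d(\mathcal S)+\frac{|\mathcal S|-N}{MN}\,d(\mathcal K)\le|\mathcal S|\ \text{ for all }\mathcal S\subseteq\mathcal K,\ |\mathcal S|>N\Big\}\tag{8}$$

and the constant

$$\zeta=h_2(\min\{p,\tfrac12\}),\qquad p=\inf_{s>0}\frac{\bar\epsilon+9NK\kappa^{-1/2}(e^s-1)}{s}.\tag{9}$$

Taking $s=\frac14\ln\kappa$ shows that $\zeta\to0$ as $\kappa\to\infty$, for every fixed $\bar\epsilon$. If $\bar\epsilon=0$, then $\zeta=O(\kappa^{-1/2}\ln\kappa)$.

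*Lemma 3:* Let $0<\theta\le1$ and $|\mathcal A|=N$. Suppose that $\mathbf d\in[0,1]^K$ satisfies $d(\mathcal K)\le MN\theta$, and that $d_k\le1-\theta$ for $k\notin\mathcal A$. Then Algorithm 2 achieves $\mathbf d$.

*Proof:* See Appendix A.

*Lemma 4:* Let $\mathcal B$ have near-far ratio $\kappa$, and let $\mathbf d\in\mathcal D_r(\bar\epsilon)$. Then $d_k\le1$ for all $k$, and there are numbers $c_{i,m}\ge0$ such that

$$d(\mathcal K)\le\sum_{i=1}^r\sum_{m}c_{i,m}\tag{10}$$

and, for all $i,m$ and all $\mathcal S$ with $|\mathcal S|\ge N$,

$$d(\mathcal S)-\sum_{j<i}\sum_{m'}c_{j,m'}-c_{i,m}\le|\mathcal S|\Big(1+\zeta-\frac1N\sum_{j\le i}c_{j,m}\Big).\tag{11}$$

*Proof:* See Appendix B.

Here $c_{i,m}$ measures the information that AP $m$ delivers in round $i$. Inequality (11) says that the CPU's remaining uncertainty about $\mathcal S$ is essentially at most $|\mathcal S|/N$ times what that AP has withheld. The reason is that any $N$ of these users might be standing next to it.

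**Theorem 2 (Main result).** If $\mathcal B$ has near-far ratio $\kappa$, then for every $\bar\epsilon\ge0$,

$$\mathcal D\subseteq\mathcal D_1(\bar\epsilon)\subseteq(1+\zeta)\mathcal D.$$

The inner bound holds with perfect privacy and without feedback. In particular, $\mathcal D$ is exactly the set of vectors that are achievable in one round on $[1,\bar\beta]^{K\times M}$ for every $\bar\beta$. Its sum DoF is

$$\max_{\mathbf d\in\mathcal D}d(\mathcal K)=\frac{KMN}{K+(M-1)N}.\tag{12}$$

*Proof:* For $r=1$, (11) reads $d(\mathcal S)+(|\mathcal S|/N-1)c_{1,m}\le(1+\zeta)|\mathcal S|$. Averaging over $m$ and applying (10) gives the outer bound.

The constraint for $\mathcal S=\mathcal K$ bounds $d(\mathcal K)$ by (12). The symmetric vector $d_k=MN/(K+(M-1)N)$ satisfies (8) and attains this value.

For the inner bound, take a nonzero $\mathbf d\in\mathcal D$ and put $\theta=d(\mathcal K)/(MN)\le1$. Write $\mathbf d=\mathbf b+\mathbf e$ with $b_k=\min(d_k,1-\theta)$, so that $0\le e_k\le\theta$. We have $\sum_ke_k\le N\theta$. This is immediate if $\mathbf e$ has at most $N$ nonzero entries. Otherwise it is the constraint in (8) for the support of $\mathbf e$.

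Each vertex of the polytope $\{\mathbf e'\in[0,\theta]^K:\sum e'_k=\sum e_k\}$ has at most one entry outside $\{0,\theta\}$. It therefore has at most $N$ nonzero entries, and Lemma 3 applies to $\mathbf b+\mathbf e'$. Time sharing among these points achieves $\mathbf d$ and preserves perfect privacy. ∎

*Remark 1:* Without privacy, the sum DoF is $\min(K,MN)$. For $N=1$, (12) becomes $KM/(K+M-1)$. This is also the DoF of the $K\times M$ X network [22], although our users have no channel knowledge.

### C. Scaling with the Number of Rounds

Let $q=(M-1)N/(K-N)$ and $\sigma_r=1+q+\dots+q^{r-1}$. Let $D_r$ be the largest sum in $\mathcal D_r(\bar\epsilon)$.

**Theorem 3.** If $\mathcal B$ has near-far ratio $\kappa$, then

$$\frac r{r+1}\min(K,MN)\le D_r\le(1+\zeta)\frac{KMN\sigma_r}{K-N+MN\sigma_r}.\tag{13}$$

For $K=MN$, the upper bound equals $(1+\zeta)Kr/(r+1-1/M)$.

*Proof:* Let $C_i=\frac1M\sum_m\sum_{j\le i}c_{j,m}$, with $C_0=0$. Averaging (11) over $m$ with $\mathcal S=\mathcal K$ gives

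$$C_i\le\frac N{K-N}\big((1+\zeta)K-d(\mathcal K)\big)+qC_{i-1}.\tag{14}$$

Iterating and using $d(\mathcal K)\le MC_r$ proves the upper bound.

For the lower bound, run Algorithm 3 with $\mu=(r+1)(D+1)^\nu$ and $Q=\lfloor P^{1/(2\mu+4)}\rfloor$. The power constraint holds because $\lambda\le1$ and $\|\xi\|_\infty\le1$.

Two distinct candidates in step 4 differ by $a$ times a nonzero polynomial in $(\xi,\lambda)$. This polynomial uses a fixed set of $\mu$ monomials and has Gaussian-integer coefficients of size $O(Q)$, with a constant depending on $\mathbf J$. Its real or imaginary part is a nonzero integer polynomial. By Lemma 2 and Fubini's theorem, for almost every $\lambda$ the minimum distance is almost surely at least

$$c(\mathbf H)\,aQ^{-\mu}\ge c'(\mathbf H)P^{1/(2\mu+4)},\qquad c'(\mathbf H)>0.$$

The channel densities for $\beta\in\mathcal B$ are all dominated by a multiple of one Gaussian density. So the error probability tends to zero uniformly in $\beta$ and $w$.

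If step 4 makes no error, the transcript is a function of $(W,\mathbf F)$. By Lemma 1, (3) then holds with $\epsilon=0$ and $\delta\le1-(1-\omega(\lambda,1))^\nu+o(1)$. Each active user obtains $rD^\nu/(\mu+2)$ DoF. Letting $\lambda\to0$ and $D\to\infty$ sufficiently slowly gives $r/(r+1)$ per user. ∎

*Remark 2:* For $M\ge2$, fixed $r$ and large $\kappa$, the upper bound is strictly below $\min(K,MN)$. Thus no fixed number of rounds makes privacy free. For $K=MN$ and $\kappa\to\infty$, the two bounds differ by at most $N/(r+1)$. We have not determined $D_r$ exactly for $r\ge2$.

**Corollary 1.** Let $\mathcal B$ have near-far ratio $\kappa$, and let the entries of $\mathbf X$ be i.i.d. $\mathcal{CN}(0,P)$. Consider $r$-round protocols without feedback that are $(n\bar\epsilon,0)$-location private with $\mathbf X$ in the role of $W$. Then, for every $\beta\in\mathcal B$,

$$\limsup_{P\to\infty}\frac{I(\mathbf X;T)}{n\tau\ln P}\le\frac{KMN\sigma_r}{K-N}\,\zeta,$$

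which vanishes as $\kappa\to\infty$.

*Proof:* See Appendix C.

### D. Error Bound for Channel Estimation

**Theorem 4.** Fix $\alpha\in(0,1)$. In Algorithm 1, take $\lambda$ as in Theorem 1 and $\rho^2=(K+1)\ln(2MN\tau_{\rm d}/\alpha)$. Suppose that

$$\Delta^2\ge\frac{5\rho^2}{\lambda^2}\Big(\frac{2\tau_{\rm d}|\mathcal Q|^K}{\alpha}\Big)^{1/(MN)}.\tag{15}$$

Then, for every payload and every $\beta\in\mathcal B$, the CPU recovers the whole payload with probability at least $1-\alpha$. On this event, each AP's channel estimate equals the least-squares estimate with known payload.

*Proof:* For the true $\mathbf x$, each residual before folding is Gaussian with variance $1+\|\mathbf x\|^2/P\le K+1$. So the true vector fails the test in some slot with probability at most $MN\tau_{\rm d}e^{-\rho^2/(K+1)}=\alpha/2$.

For a false $\mathbf x'$, choose $k$ with $x_k-x'_k=\Delta u\ne0$. Condition on all noises and on the channels of the other users. The $MN$ sampled channel entries of user $k$ are independent. Modulo $\lambda$, each has relative density at most $(1+\omega)^2\le1.5$.

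Multiplication by the nonzero Gaussian integer $u$ preserves the uniform law on $\mathbb C/\lambda\mathbb Z[\mathrm i]$, and hence preserves this density bound. So $\mathbf x'$ passes with probability at most $(1.5\pi\rho^2/(\lambda\Delta)^2)^{MN}$. By (15), the union bound over slots and candidates is at most $\alpha/2$. ∎

*Remark 3:* Let the columns of $\mathbf S_a$ be the vectors transmitted while antenna $a$ is sampled. The known-payload estimate for that antenna has mean squared error $\mathrm{tr}[(\mathbf S_a\mathbf S_a^{\rm H})^{-1}]$, with no privacy-induced term. The cost of privacy lies in the SNR condition (15). With square QAM, this condition allows any sum DoF below $KMN/(K+MN)$ per data slot.

## V. Numerical Examples

The table evaluates the sum DoF formulas for $M=100$ and $N=2$. The first two rows have the dimensions used in [1]. These are asymptotic values, not simulations.

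| $K$ | No privacy | One-round optimum (12) | Algorithm 1 | Gaussian payload, $\kappa\to\infty$ |
|---|---|---|---|---|
| 5 | 5 | 4.93 | 4.88 | 0 |
| 25 | 25 | 22.42 | 22.22 | 0 |
| 200 | 200 | 100.50 | 100 | 0 |

For $K=200$ and $\kappa\to\infty$, Theorem 3 places the three-round optimum between $150$ and $150.38$.

## VI. Conclusions

We have characterized the one-round DoF region of the location-private cell-free uplink for large near-far ratios. Lattice signaling and folding attain it with zero leakage, and a fixed positive privacy budget per block does not enlarge it. Additional rounds with feedback recover the lost DoF gradually.

These are high-SNR results for APs that hear the whole region in which the users are hidden. They assume trusted APs and a CPU that follows the protocol. The converse does not cover secret keys shared by the APs, random signals that users keep from the CPU, or computational privacy. The exact multi-round region remains open.

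## Appendix

### A. Proof of Lemma 3

Fix $\eta\in(0,1)$. Let $\mathcal Q_k$ consist of the Gaussian integers whose real and imaginary parts lie in $[0,P^{(1-\eta)d_k/2}]$. Anchors use $\Delta_0\mathcal Q_k$ with $\Delta_0=P^{\eta/2}/2$. The other users use $\Delta\mathcal Q_k$ with $\Delta=P^{\theta/2}/2$. Every symbol has power at most $P$.

Condition on a block without erasures. In each slot, the CPU seeks the unique input whose $MN$ folded residuals in (7) have modulus at most $\rho=\ln P$. The true input passes with probability $1-o(1)$. If an input at difference $\mathbf e\ne0$ also passes, then at every AP

$$\|[\mathbf A\mathbf e_{\mathcal A}+\mathbf F\mathbf e_{\mathcal A^c}]_{\lambda\Delta}\|_\infty\le2\rho.\tag{16}$$

The $MN$ coordinates in (16) are independent. There are three cases.

1. If $\mathbf e_{\mathcal A^c}\ne0$, each coordinate is uniform on $\mathbb C/\lambda\Delta\mathbb Z[\mathrm i]$.
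2. Suppose that $\mathbf e_{\mathcal A^c}=0$ and $\|\mathbf e\|>\lambda\Delta/3$. Each coordinate contains an independent summand that is uniform on a disc of radius $\ell\ge\lambda\Delta/(6N^{3/2})$. Its folded density is at most $(1+2\ell/(\lambda\Delta))^2/(\pi\ell^2)=O(\Delta^{-2})$.
3. Suppose that $\mathbf e_{\mathcal A^c}=0$ and $\|\mathbf e\|\le\lambda\Delta/3$. Then $\|\mathbf A\mathbf e_{\mathcal A}\|\le\lambda\Delta/2$, so folding changes no modulus. Some coordinate has modulus at least $\Delta_0/(2\sqrt N)$, and (16) fails for large $P$.

There are $O(P^{(1-\eta)MN\theta})$ candidates, and each satisfies (16) with probability $O((\rho^2P^{-\theta})^{MN})$. The union bound tends to zero. So a block is detected incorrectly with probability at most $\gamma'+o(1)$, where $\gamma'$ is the probability of an erasure at some AP. Note that $\gamma'\to0$ as $\gamma\to0$.

By Theorem 1, the blocks form a memoryless multiple-access channel that does not depend on $\beta$. With independent uniform inputs, Fano's inequality bounds the equivocation per slot by $\chi=(K\gamma'+o(1))\ln P$. Hence every set $\mathcal S$ has conditional mutual information at least $\sum_{k\in\mathcal S}\ln|\mathcal Q_k|-\chi$ per slot.

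The multiple-access coding theorem therefore achieves all rates below $(\ln|\mathcal Q_k|-\chi)^+$. Letting $P\to\infty$ and then $\gamma,\eta\to0$ proves the lemma. ∎

### B. Proof of Lemma 4

Fix a sequence of schemes achieving $\mathbf d$, and put $\Lambda=n\tau\ln P$. Constants in $O(\cdot)$ do not depend on $n$ or $P$, so $O(n)=o(\Lambda)$.

**Step 1: A common law for the transcript.** Let $\mathcal B_0$ consist of the arrays in (2) and an arbitrary $\beta^0\in\mathcal B$. For $\beta\in\mathcal B_0$, let $p_\beta(\cdot|w)$ be the density of $T$ with respect to a common measure. By (3), the function

$$\min\Big\{p_{\beta^0}(\cdot|w),\ e^{n\bar\epsilon}\min_{\beta\in\mathcal B_0}p_\beta(\cdot|w)\Big\}$$

has mass at least $1-|\mathcal B_0|\delta$. Normalize it to a density $p^*(\cdot|w)$, and define $d\mathbb Q_\beta/d\mathbb P_\beta=p^*(T|W)/p_\beta(T|W)$. Then

$$D(\mathbb Q_\beta\|\mathbb P_\beta)\le\epsilon':=n\bar\epsilon-\ln(1-|\mathcal B_0|\delta)=O(n).$$

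All information quantities below are computed under the measures $\mathbb Q_\beta$. The pair $(W,T)$ has the same law under all of them, with $W$ uniform. The error probability still vanishes, because $p^*\le p_{\beta^0}/(1-|\mathcal B_0|\delta)$. Thus $H(W|T)=o(\Lambda)$.

The divergence bound has three consequences.

- (a) If $A$ and $B$ are independent given $C$ under $\mathbb P_\beta$, then $I(A;B|C)\le\epsilon'$, by the chain rule for divergence.
- (b) The sums $\sum_t\mathbb E\|\mathbf H_m[t]\|^2$ and $\sum_t\mathbb E\|\mathbf z_m[t]\|^2$ are $O(n)$, by the variational inequality.
- (c) We have $h(\mathbf Z|W,\mathbf H,T_0)\ge-\epsilon'$, and likewise for $\mathbf Z_m$. Indeed, under $\mathbb P_\beta$ the noise is independent of the conditioning variables and has density at most one.

We bound $h(\mathbf Y_m|\mathbf H_m)$ by Gaussian maximum entropy and Jensen's inequality, using (b) and $\|\mathbf H\mathbf x+\mathbf z\|^2\le(1+\|\mathbf H\|^2)(\|\mathbf x\|^2+\|\mathbf z\|^2)$. Together with (a) and (c), this gives

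$$I(W;R_m|T_0)\le h(\mathbf Y_m|\mathbf H_m)+2\epsilon'\le N\Lambda+O(n).\tag{17}$$

**Step 2: The information that an AP has left.** Put $I_{i,m}=I(W;T_{i,m}|T^{i-1})$ and $\Gamma_{i,m}=(T^{i-1},T_{i,m})$. The numbers $I_{i,m}$ do not depend on $\beta$.

Under $\mathbb P_\beta$, $W$ is independent of $T_0$, and $T_{i,m}$ is independent of $W$ given $(R_m,T^{i-1})$. Given $(W,T^{i-1})$, the pairs $(R_m,T_{i,m})$ are independent across $m$, since their joint density is a product of one factor per AP. By (a) and the chain rule, the following hold up to $O(n)$:

$$\begin{aligned}I(W;T_i|T^{i-1})&\le\textstyle\sum_mI_{i,m},\\ I_{i,m}+I(W;R_m|\Gamma_{i,m})&\le I(W;R_m|T^{i-1}),\\ I(W;R_m|T^i)&\le I(W;R_m|\Gamma_{i,m}).\end{aligned}$$

Pass to a subsequence on which $I_{i,m}/\Lambda\to c_{i,m}$. The first inequality gives $I(W;T)\le\sum_{i,m}I_{i,m}+O(n)$, and hence (10). It also gives

$$I(W;\Gamma_{i,m})\le\sum_{j<i}\sum_{m'}I_{j,m'}+I_{i,m}+O(n).\tag{18}$$

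The other two inequalities, combined with (17), give under every $\mathbb Q_\beta$

$$I(W;R_m|\Gamma_{i,m})\le N\Lambda-\sum_{j\le i}I_{j,m}+O(n).\tag{19}$$

**Step 3: Binary digits.** Let $L=\lceil\log_2\sqrt P\rceil$, and regard $\mathbf X$ as a real array. Let $U$ be an array of the same size with i.i.d. entries uniform on $[0,2^L)$, independent of everything else. Put

$$V_\ell=\lfloor(\mathbf X+U)/2^\ell\rfloor,\qquad0\le\ell\le L.$$

Then $V_\ell$ determines $V_{\ell+1}$ and adds one binary digit per entry. The entries of $V_L$ are integers with bounded average second moment, so $H(V_L)=O(n)$.

We claim that $H(W|E)=o(\Lambda)$ for $E=(V_0,U,T_0)$. Under $\mathbb P_\beta$, $W$ is independent of $\mathbf H$ given $E$, and of $T$ given $(E,\mathbf H,\mathbf Y)$. So (a) yields

$$H(W|E)\le H(W|T)+I(W;\mathbf Y|\mathbf H,E)+2\epsilon'.$$

The variable $E$ locates each real entry of $\mathbf X$ in a unit interval. Subtract from $\mathbf Y$ the channel response to the midpoints of these intervals. By (b), the remainder has total second moment $O(n)$. Maximum entropy and (c) then give $I(W;\mathbf Y|\mathbf H,E)=O(n)$, which proves the claim.

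For $\Gamma=T_0$ or $\Gamma=\Gamma_{i,m}$, define

$$\Phi_\Gamma(\mathcal S)=\sum_{\ell=0}^{L-1}H(V_{\ell,\mathcal S}\mid V_{\ell+1},U,\Gamma).$$

This depends only on the law of $(W,T,U)$, so it is the same under every $\mathbb Q_\beta$.

Now condition each term further on $W_{\mathcal S^c}$, which together with $(T_0,U)$ determines all digits of the users in $\mathcal S^c$. The sum then telescopes, giving $\Phi_\Gamma(\mathcal S)\ge H(V_{0,\mathcal S}|W_{\mathcal S^c},U,\Gamma)-H(V_L)$. By the claim,

$$\Phi_\Gamma(\mathcal S)\ge H(W_{\mathcal S}|W_{\mathcal S^c},\Gamma)-o(\Lambda)\ge d(\mathcal S)\Lambda-I(W;\Gamma)-o(\Lambda).\tag{20}$$

Since $\Phi_{T_0}(\{k\})\le2n\tau L\ln2=\Lambda+O(n)$, it follows that $d_k\le1$.

**Step 4: A nearby AP reads the next digit.** Fix $m$ and a set $\mathcal A$ of $N$ users, and work under $\mathbb Q_\beta$ with $\beta=\beta^{m,\mathcal A}$. Consider one slot and drop the indices $m,t$.

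The pair $(V_{\ell+1},U)$ determines a cell with center $\hat{\mathbf x}$, and $\|\mathbf x-\hat{\mathbf x}\|\le2^\ell\sqrt{2K}$. Using $R_m$, form

$$\tilde{\mathbf x}_{\mathcal A}=\mathbf H_{\mathcal A}^{-1}(\mathbf y-\mathbf H_{\mathcal A^c}\hat{\mathbf x}_{\mathcal A^c}).$$

By (2) and $\beta_{k,m}\ge1$, its error has norm at most $2^\ell\psi/2$, where

$$\psi=2\kappa^{-1/2}\|\mathbf G_{\mathcal A}^{-1}\|\big(\sqrt{2K}\,\|\mathbf G_{\mathcal A^c}\|+\|\mathbf z\|\big).$$

A digit computed from $\tilde{\mathbf x}_{\mathcal A}$ is correct unless the corresponding entry of $\mathbf X+U$ lies within $2^\ell\psi/2$ of $2^\ell\mathbb Z$. Since $\psi$ does not involve $U$, this has probability at most $\min(1,\psi)$ over $U$.

Let $\phi_b\in[0,1]$ be the average of $\min(1,\psi)$ over block $b$. Under $\mathbb P_\beta$, the $\phi_b$ are independent, with mean at most

$$2\kappa^{-1/2}\sqrt{\pi N}\,\big(\sqrt{2K}\sqrt{NK}+\sqrt N\big)\le9NK\kappa^{-1/2}.$$

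The variational inequality and $e^{s\phi}\le1+(e^s-1)\phi$ give

$$s\,\mathbb E_{\mathbb Q_\beta}\sum_b\phi_b\le\epsilon'+9nNK\kappa^{-1/2}(e^s-1).$$

Thus the $2Nn\tau L$ digits have average error probability at most $p+o(1)$, with $p$ as in (9). The binary Fano inequality and concavity yield

$$\sum_\ell H(V_{\ell,\mathcal A}|V_{\ell+1},U,\Gamma,R_m)\le N\zeta\Lambda+o(\Lambda).$$

On the other hand, $V_0$ is a function of $(W,U,T_0)$, so the chain rule gives

$$\sum_\ell I(V_{\ell,\mathcal A};R_m|V_{\ell+1},U,\Gamma)\le I(V_0;R_m|U,\Gamma)\le I(W;R_m|\Gamma).$$

Adding these two bounds and using (19), we obtain

$$\Phi_{\Gamma_{i,m}}(\mathcal A)\le N(1+\zeta)\Lambda-\sum_{j\le i}I_{j,m}+o(\Lambda).\tag{21}$$

**Step 5: Combining the locations.** Each set $\mathcal A$ required its own $\beta$ in Step 4. But neither side of (21) depends on $\beta$, so (21) holds for all $\mathcal A$ under one common law. Applying Shearer's inequality at each level $\ell$ gives

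$$\Phi_{\Gamma_{i,m}}(\mathcal S)\le\frac{|\mathcal S|}N\Big(N(1+\zeta)\Lambda-\sum_{j\le i}I_{j,m}\Big)+o(\Lambda).$$

Combining this with (18) and (20), and dividing by $\Lambda$, proves (11). ∎

### C. Proof of Corollary 1

Repeat Appendix B with $W=\mathbf X$, taking $\beta^0$ to be the given array. Since $\delta=0$, the common law of $(\mathbf X,T)$ is its actual law under $\beta^0$.

Inequalities (17)–(19) and (21) do not use decodability, and they need the power constraint only in expectation. They therefore remain valid, and (19) shows that the ratios $I_{i,m}/\Lambda$ are bounded. Choose the subsequence to attain the limit superior.

The cells of $V_0$ have unit volume, so $H(V_0|U)\ge h(\mathbf X)\ge K\Lambda$. In place of (20), we get

$$\Phi_\Gamma(\mathcal K)=H(V_0|V_L,U,\Gamma)\ge K\Lambda-I(\mathbf X;\Gamma)-O(n).$$

Hence (14) holds with $d(\mathcal K)$ replaced by $K$, which gives $C_r\le\zeta\sigma_rKN/(K-N)$. Finally, Step 2 gives $I(\mathbf X;T)\le MC_r\Lambda+o(\Lambda)$. ∎

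## References

[1] J. Xu, X. Wang, P. Zhu and X. You, "Privacy-preserving channel estimation in cell-free hybrid massive MIMO systems," arXiv:2101.10703, 2021.

[2] P. Jain, O. Thakkar and A. Thakurta, "Differentially private matrix completion revisited," *ICML*, 2018.

[3] S. Chien et al., "Private alternating least squares: Practical private matrix completion with tighter rates," *ICML*, 2021.

[4] J. Li and U. Mitra, "Channel state information-free location-privacy enhancement: Fake path injection," arXiv:2307.05442, 2023.

[5] N. Merhav and S. Shamai, "Information rates subject to state masking," *IEEE Trans. Inf. Theory*, 2007.

[6] L. Wang and G. W. Wornell, "Communication over discrete channels subject to state obfuscation," *IEEE Trans. Inf. Theory*, 2024.

[7] O. Lev, M. Ho, L. Wang and G. W. Wornell, "On the capacity of scalar Gaussian channels subject to state obfuscation," *Allerton Conf.*, 2024.

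[8] B. Nazer and M. Gastpar, "Compute-and-forward: Harnessing interference through structured codes," *IEEE Trans. Inf. Theory*, 2011.

[9] S.-N. Hong and G. Caire, "Compute-and-forward strategies for cooperative distributed antenna systems," arXiv:1210.0160, 2012.

[10] X. He and A. Yener, "Providing secrecy with lattice codes," arXiv:0905.2645, 2009.

[11] Z. Liu, A. Bhandari and B. Clerckx, "λ-MIMO: Massive MIMO via modulo sampling," *IEEE Trans. Commun.*, 2023.

[12] D. Micciancio and O. Regev, "Worst-case to average-case reductions based on Gaussian measures," *SIAM J. Comput.*, 2007.

[13] O. Regev, "On lattices, learning with errors, random linear codes, and cryptography," *J. ACM*, 2009.

[14] A. S. Motahari, S. Oveis-Gharan, M. A. Maddah-Ali and A. K. Khandani, "Real interference alignment: Exploiting the potential of single antenna systems," *IEEE Trans. Inf. Theory*, 2014.

[15] U. Niesen and P. Whiting, "The degrees of freedom of compute-and-forward," *IEEE Trans. Inf. Theory*, 2012.

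[16] J. Bennett, A. Carbery and T. Tao, "On the multilinear restriction and Kakeya conjectures," *Acta Math.*, 2006.

[17] L. Guth, "A short proof of the multilinear Kakeya inequality," arXiv:1409.4683, 2014.

[18] D. Kifer and A. Machanavajjhala, "Pufferfish: A framework for mathematical privacy definitions," *ACM Trans. Database Syst.*, 2014.

[19] D. Y. Kleinbock and G. A. Margulis, "Flows on homogeneous spaces and Diophantine approximation on manifolds," *Ann. of Math.*, 1998.

[20] F. R. K. Chung, R. L. Graham, P. Frankl and J. B. Shearer, "Some intersection theorems for ordered sets and graphs," *J. Combin. Theory Ser. A*, 1986.

[21] A. Edelman, "Eigenvalues and condition numbers of random matrices," *SIAM J. Matrix Anal. Appl.*, 1988.

[22] V. R. Cadambe and S. A. Jafar, "Interference alignment and the degrees of freedom of wireless X networks," *IEEE Trans. Inf. Theory*, 2009.
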